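# Sharp Rates for Generalized Boosting Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bickel, Ritov and Zakai (2006) proved that relaxed and penalized Gauss-Southwell minimization of a convex function converges when the second derivatives in the permitted directions are suitably bounded, and they noted a logarithmic rate. We find the exact worst-case exponent of both their algorithms, for every relaxation, every penalty and all bounds $\beta<B$ on these derivatives. For exact line search it is $1/(1+4\sqrt{B/\beta})$. We then turn to population boosting with $\pm1$ valued classifiers, where the usual smooth losses give the rate $m^{-1/5}$ whatever the value of $B/\beta$. For the logistic loss this exponent is exact, for the risk and for the misclassification error, even if the log odds is a finite combination of base classifiers. On every such problem AdaBoost achieves $m^{-1/3}$.

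**Keywords:** classification, Gauss-Southwell algorithm, logistic boosting, AdaBoost, worst-case convergence rate

## 1. Introduction

Let $(X,Y)$ be a random pair with $Y\in\{-1,1\}$, let $\mathcal H$ be a set of base classifiers, and let $W$ be a convex loss. Boosting reduces the risk $w(F)=EW(YF(X))$ one term at a time:

0. Put $F_0=0$.
1. Given $F_m$, choose $\lambda_m\in\mathbb R$ and $h_m\in\mathcal H$ to minimize $w(F_m+\lambda h)$.
2. Put $F_{m+1}=F_m+\lambda_mh_m$ and repeat.

The losses $e^{-t}$, $\log(1+e^{-2t})$ and $(1-t)^2$ give the population forms of AdaBoost, logistic boosting and $L_2$ boosting; see Friedman, Hastie and Tibshirani (2000).

Bickel, Ritov and Zakai (2006), hereafter BRZ, deduced the convergence of this procedure from a theorem on general convex functions. Their Theorem 1 allows a step to realize only a fraction $\alpha$ of the best gain, and allows a penalty $\gamma\lambda^2$ on its length. When the second derivatives along $\mathcal H$ lie between two positive constants they state the rate $(\log m)^{-1/2}$. Bartlett and Traskin (2007) used their argument to prove the consistency of AdaBoost.

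Power rates are known in several related settings. For $L_2$ boosting with a target of finite $\ell_1$ norm, DeVore and Temlyakov (1996) bounded the squared error by $m^{-1/3}$. Temlyakov (2023) and Spivak and Temlyakov (2026) treat inexact steps. For exact steps the true exponent, about $0.365$, follows from Sil'nichenko (2004) and Klusowski and Siegel (2023). Mukherjee, Rudin and Schapire (2013) showed that AdaBoost comes within $\varepsilon$ of any combination of $\ell_1$ norm $A$ in $O(A^6\varepsilon^{-5})$ steps. Telgarsky (2013) treated the logistic loss, with bounds governed by a distribution dependent curvature. Zhang and Yu (2005) and Temlyakov (2012) obtained power rates for general convex functions by restricting or prescribing the step lengths. The rate $1/m$ is available if the constant may depend on a fixed finite problem, Telgarsky (2012), or on the $\ell_1$ radius of a level set, Locatello et al. (2018). These results do not determine the rate in the theorem of BRZ.

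We have two aims:

1. To find the exact worst-case exponent in Theorem 1 of BRZ, as a function of all its parameters.
2. To find the exact worst-case exponent with which population logistic boosting approaches the Bayes risk in a well specified model.

The upper bounds use the method of DeVore and Temlyakov, also used by Mukherjee et al., of following the error and the $\ell_1$ length of the path together. We add an optimal inequality for a single step. Most of the work lies in the matching examples.

Section 2 contains the results for general convex functions and Section 3 those for boosting. The longer proofs are in the appendices.

## 2. Gauss-Southwell Rate Theorem

Let $\mathcal H=-\mathcal H$ be a subset of a real vector space, with linear span $\mathcal F_\infty$, and put
$$\|f\|_*=\inf\Big\{\sum|a_i| : f=\sum a_ih_i,\ h_i\in\mathcal H\Big\}.$$
Let $w$ be convex on $\mathcal F_\infty$, with $\omega_0=\inf w>-\infty$. Write $w'(f;h)$ and $w''(f;h)$ for the first two derivatives of $\lambda\mapsto w(f+\lambda h)$ at $0$. Like BRZ we assume that they exist and that $w'(f;\cdot)$ is linear.

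Fix $0<\alpha\le1$ and $\gamma\ge0$. We study all sequences $f_{m+1}=f_m+\lambda_mh_m$, with $f_0\in\mathcal F_\infty$ and $h_m\in\mathcal H$, such that
$$w(f_{m+1})+\gamma\lambda_m^2\le\alpha\inf_{\lambda\in\mathbb R,\,h\in\mathcal H}\{w(f_m+\lambda h)+\gamma\lambda^2\}+(1-\alpha)w(f_m).\tag{1}$$
This is Algorithm I of BRZ if $\gamma=0$, and their Algorithm II if $\gamma>0$. By symmetry we take $\lambda_m\ge0$.

Let $f^*\in\mathcal F_\infty$ be any point with $w(f^*)<w(f_0)$, and let $0\le\beta\le B$, $B>0$. Our condition is the following.

**GS.** For all $h\in\mathcal H$, $w''(f;h)\le B$ whenever $w(f)\le w(f_0)$, and $w''(f;h)\ge\beta$ whenever $w(f^*)<w(f)\le w(f_0)$.

Condition GS1 of BRZ implies GS with some $\beta>0$ for each $f^*$ with $w(f^*)>\omega_0$. Their GS2 implies GS with $\beta=0$.

Suppose $\beta+\gamma>0$. Put $\bar\beta=\beta+2\gamma$, $\bar B=B+2\gamma$, and
$$\rho=\frac1{\sqrt{\bar\beta\bar B}}\ \min_{0<z\le1+\sqrt{1-\alpha}}\Big(\gamma z+\frac{\alpha\bar\beta}{2z}\Big),\qquad\theta=\frac\rho{2+\rho}.\tag{2}$$
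The minimum is attained at $z=\min\{1+\sqrt{1-\alpha},\sqrt{\alpha\bar\beta/(2\gamma)}\}$, the second entry being infinite if $\gamma=0$.

**Theorem 1** *Assume GS and $\beta+\gamma>0$. Let $\varepsilon_m=w(f_m)-w(f^*)$ and $A=\max\{\|f^*-f_0\|_*,\sqrt{2\varepsilon_0/\bar\beta}\}$. Every sequence obeying (1) satisfies*
$$\varepsilon_m\le\varepsilon_0\Big(1+\frac{\alpha\varepsilon_0\,m}{2\bar BA^2}\Big)^{-\theta},\tag{3}$$
*and, as long as $\varepsilon_m>0$,*
$$w(f_m)-w(f_{m+1})\ge\frac{\alpha\varepsilon_m^2}{2\bar BA^2}\Big(\frac{\varepsilon_m}{\varepsilon_0}\Big)^{2/\rho}.\tag{4}$$

The exponent cannot be raised, even if the bounds on $w''$ hold everywhere and $f^*$ minimizes $w$.

**Theorem 2** *Let $0<\alpha\le1$, $\gamma\ge0$, $0\le\beta<B$, $\beta+\gamma>0$ and $\theta'>\theta$. There are a countable linearly independent set $\mathcal H'$ and a convex function $w$ on its span for which, with $\mathcal H=\mathcal H'\cup(-\mathcal H')$:*

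*(i) $w$ is infinitely differentiable on finite dimensional subspaces, attains its minimum, and satisfies $\beta\le w''(f;h)\le B$ for all $f$ and all $h\in\mathcal H$.*

*(ii) Some sequence obeying (1) has $w(f_m)-\omega_0\ge c(m+1)^{-\theta'}$ for all $m$, where $c>0$. If $\alpha=1$, no other sequence with the same $f_0$ obeys (1).*

The proofs are given in Appendices A and B.

**Remarks:**

1. For Algorithm I, and for Algorithm II with $\beta=0$, the exact exponents are respectively
$$\theta=\Big(1+\frac4{1-\sqrt{1-\alpha}}\sqrt{\frac B\beta}\Big)^{-1}\qquad\text{and}\qquad\theta=\Big(1+2\sqrt{\frac{B+2\gamma}{2\alpha\gamma}}\Big)^{-1}.$$
The first never exceeds $1/5$. For $\alpha=1$ the second increases to $1/3$ with the penalty.

2. Theorem 1 of BRZ asserts that $w(f_m)\le\omega_0+c_m$ with $c_m\to0$ uniformly over all runs, and that each step gains at least some $\xi(w(f_m))>0$. Both assertions follow by optimizing (3) and (4) over $f^*$.

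3. The strict inequality $\beta<B$ matters in Theorem 2. Take $\alpha=1$ and $\gamma=0$. If $w(f)=\|f-f^*\|^2$ in a Hilbert space and $\mathcal H$ consists of unit vectors, then $\beta=B$ and the exponent is about $0.365$, as recalled above. An arbitrarily small variation in the second derivatives brings the worst case below $1/5$.

## 3. Speed of "Population" Boosting

We return to the procedure of Section 1. Here $\mathcal H=-\mathcal H$ consists of classifiers, so $h^2\equiv1$, and the minimum in step 1 is assumed to be attained. At a given point all directions now have the same second derivative, and this removes $B/\beta$ from the exponent.

### 3.1 Conditions and Results

Let $p(X)=P(Y=1\mid X)$ and $F_\infty=\frac12\log(p/(1-p))$. This function minimizes both the exponential and the logistic risk. We use two conditions.

**P.** $0<p(X)<1$ almost surely.

**L.** $W\ge0$, $W'(0)<0$, and for some $\kappa$ we have $0<W''\le\kappa(W+1)$ and $|W'''|\le\kappa W''$.

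The three losses of Section 1 satisfy L. The bound on $W'''$ is the form of self-concordance introduced by Bach (2010).

**Theorem 3** *Assume P and L. There is a constant $C$, depending only on $W$ and the law of $p(X)$, such that for all $F^*\in\mathcal F_\infty$ and $m\ge1$,*
$$w(F_m)-w(F^*)\le C(A^2/m)^{1/5},\qquad A=\max\{1,\|F^*\|_*\}.$$
*If $W(t)=e^{-t}$ and $F^*=F_\infty\in\mathcal F_\infty$, then $1/5$ may be replaced by $1/3$.*

**Proof** Suppose $w(F)\le W(0)$. Then $w''(F;h)=EW''(YF)\le B:=\kappa(W(0)+1)$. Choose $\eta>0$ so that the event $\{\eta\le p(X)\le1-\eta\}$ has probability at least $3/4$. On this event the conditional risk is at least $\eta|W'(0)F(X)|$. Markov's inequality gives $P(|F|\le K)\ge1/2$ for $K=4W(0)/(\eta|W'(0)|)$. Hence $w''(F;h)\ge\beta:=\frac12\min_{|t|\le K}W''(t)>0$.

Let $\Delta_m=w(F_m)-w(F_{m+1})$, $g_m=\sup_h|w'(F_m;h)|$ and $b=EW''(YF_m)$. Since the line search is exact,
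$$\Delta_m=\int_0^{\lambda_m}t\,w''(F_m+th_m;h_m)\,dt.$$
In particular $\sum\lambda_m^2\le2W(0)/\beta$. By L, $be^{-\kappa|t|}\le w''(F_m+th;h)\le be^{\kappa|t|}$ for every $h\in\mathcal H$. The lower bound gives $\Delta_m\ge\frac12be^{-\kappa\lambda_m}\lambda_m^2$. Comparison with steps of length $\lambda_m$ in all other directions then gives
$$\Delta_m\ge g_m\lambda_m-\tfrac12be^{\kappa\lambda_m}\lambda_m^2\ge g_m\lambda_m-e^{2\kappa\lambda_m}\Delta_m.$$
Therefore
$$\Delta_m\ge\tfrac12(1-\tanh\kappa\lambda_m)\,g_m\lambda_m\ge\tfrac12(1-\kappa\lambda_m)\,g_m\lambda_m.\tag{5}$$

Put $\varepsilon_m=w(F_m)-w(F^*)$ and $l_m=A+\sum_{j<m}\lambda_j$. By convexity,
$$g_ml_m\ge w'(F_m;F_m-F^*)\ge q\varepsilon_m$$
with $q=1$. In the exponential case with $F^*=F_\infty$, the conditional risk is $\cosh(F-F_\infty)/\cosh F_\infty$. Since $z\sinh z\ge2(\cosh z-1)$, we may then take $q=2$.

While the $\varepsilon_m$ are positive, (5) and $l_m\ge1$ imply
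$$\varepsilon_{m+1}l_{m+1}^{q/2}\le\varepsilon_ml_m^{q/2}\exp\Big(-\frac{q(1-\kappa\lambda_m)\lambda_m}{2l_m}+\frac{q\lambda_m}{2l_m}\Big)\le\varepsilon_ml_m^{q/2}e^{\kappa\lambda_m^2}.$$
So $\varepsilon_ml_m^{q/2}\le CA^{q/2}$. By (7) of Appendix A, $\Delta_m\ge g_m^2/(2B)\ge\varepsilon_m^{2+4/q}/(C'A^2)$. Now apply (10) with $r=1+4/q$. ■

Let $\mathcal R(F)=P(\operatorname{sgn}F(X)\ne Y)-P(\operatorname{sgn}F_\infty(X)\ne Y)$ be the misclassification regret, with $\operatorname{sgn}0=1$.

**Corollary 4** *If $F_\infty\in\mathcal F_\infty$, then $\mathcal R(F_m)=O(m^{-1/5})$ for logistic boosting and $\mathcal R(F_m)=O(m^{-1/3})$ for AdaBoost.*

**Proof** $\mathcal R(F)$ is at most the probability that $F_\infty\ne0$ and $\operatorname{sgn}F\ne\operatorname{sgn}F_\infty$. On this event, by convexity, the conditional excess risk of $F$ is at least that of $0$. The latter is a positive function of $F_\infty(X)$, which takes finitely many values. Thus
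$$\mathcal R(F)\le C\,(w(F)-w(F_\infty)),\tag{6}$$
and Theorem 3 applies. ■

**Theorem 5** *Let $W(t)=\log(1+e^{-2t})$ and $\theta'>1/5$. There are a distribution of $(X,Y)$ and a countable set $\mathcal H$ of classifiers such that $F_\infty\in\mathcal F_\infty$, the boosting iterates are uniquely determined, and for some $c>0$ and all large $m$,*
$$\mathcal R(F_m)\ge cm^{-\theta'}\qquad\text{and}\qquad w(F_m)-w(F_\infty)\ge cm^{-\theta'}.$$

The proof is given in Appendix C.

### 3.2 Discussion

1) AdaBoost is polynomially faster than logistic boosting on the problem of Theorem 5, when $\theta'<1/3$. This remains true if both are judged by the logistic risk. Indeed, the logistic excess risk of $F$ is at most $\frac12E(F-F_\infty)^2$, and hence at most $\cosh\|F_\infty\|_\infty$ times its exponential excess risk.

2) Both examples rest on one mechanism. Each step corrects a small set of badly fitted points and moves some others slightly further from their optimal values. Where the loss is nearly linear, this displacement accumulates without increasing the gradient. Undoing an earlier step therefore stays slightly less attractive than taking a new one. We prescribe a self-similar trajectory and read the dictionary off it, a plan that goes back, for the quadratic loss, to Livshitz and Temlyakov (2003), Livshits (2009) and Klusowski and Siegel (2023).

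3) Our lower bounds determine exponents and leave factors of size $m^{o(1)}$ open. We do not claim that $1/3$ is exact for AdaBoost. Particular classes, such as trees, may admit better rates than the worst case.

## 4. Conclusions

Under fixed bounds $\beta<B$ on the second derivatives, the Gauss-Southwell algorithms of BRZ converge at a power rate whose exact worst-case exponent is given by (2). The formula shows what is lost by inexact optimization and by uneven curvature, and what is recovered by penalizing the step.

When the directions are classifiers, the exponent $1/5$ holds for all the usual smooth losses. In well specified problems it is exact for the logistic loss, while the exponential loss does strictly better.

## Appendix A. Proof of Theorem 1

Let $\Delta_m=w(f_m)-w(f_{m+1})$, $g_m=\sup_h|w'(f_m;h)|$, and
$$E_m=\Delta_m-\gamma\lambda_m^2,\qquad D_m=w(f_m)-\inf_{\lambda,h}\{w(f_m+\lambda h)+\gamma\lambda^2\}.$$
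Then (1) says that $E_m\ge\alpha D_m$. In particular $w(f_m)$ is nonincreasing.

Suppose $w'(f_m;h)=-s<0$. As long as $t\mapsto w(f_m+th)$ decreases, its second derivative is at most $B$. It therefore decreases on $[0,s/B]$, where it is bounded by $w(f_m)-st+Bt^2/2$. Taking $t=s/\bar B$ we get
$$\Delta_m\ge E_m\ge\alpha D_m\ge\frac{\alpha g_m^2}{2\bar B}.\tag{7}$$

Let $\mathcal C=\{f:w(f)\le w(f^*)\}$ and $\ell_m=\inf_{f\in\mathcal C}\|f_m-f\|_*$. For $f\in\mathcal C$, convexity gives $\varepsilon_m\le w'(f_m;f_m-f)\le g_m\|f_m-f\|_*$. Hence
$$\varepsilon_m\le g_m\ell_m.\tag{8}$$
We show by induction that
$$\varepsilon_m\ell_m^\rho\le\varepsilon_0A^\rho\qquad\text{whenever }\varepsilon_m>0.\tag{9}$$
This is clear for $m=0$. Assume it for $m$, and let $\varepsilon_{m+1}>0$. By (7) and (8), $g_m$, $\ell_m$, $E_m$ and $\lambda_m$ are positive.

*Case 1: the segment from $f_m$ to $f_{m+1}$ misses $\mathcal C$.* Then $\varphi(t)=w(f_m+th_m)+\gamma t^2$ has $\varphi''\ge\bar\beta$ on $[0,\lambda_m]$. If $t_0$ minimizes $\varphi$ on this interval,
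$$\tfrac12\bar\beta t_0^2\le D_m\le\frac{E_m}\alpha,\qquad\tfrac12\bar\beta(\lambda_m-t_0)^2\le D_m-E_m\le(1-\alpha)\frac{E_m}\alpha.$$
So $\lambda_m=z\sqrt{2E_m/(\alpha\bar\beta)}$ for some $0<z\le1+\sqrt{1-\alpha}$. By (7), $g_m\le\sqrt{2\bar BE_m/\alpha}$. Consequently
$$\frac{\Delta_m}{\lambda_mg_m}=\frac{E_m+\gamma\lambda_m^2}{\lambda_mg_m}\ge\frac1{\sqrt{\bar\beta\bar B}}\Big(\frac{\alpha\bar\beta}{2z}+\gamma z\Big)\ge\rho.$$
With (8) this gives $\varepsilon_{m+1}\le\varepsilon_me^{-\rho\lambda_m/\ell_m}$. Also $\ell_{m+1}\le\ell_m+\lambda_m\le\ell_me^{\lambda_m/\ell_m}$, and (9) follows for $m+1$.

*Case 2: the segment meets $\mathcal C$.* Let $f_m+t_1h_m$ be its last point in $\mathcal C$. There $w$ equals $w(f^*)$ and has nonnegative slope, so $\frac12\beta(\lambda_m-t_1)^2\le\varepsilon_{m+1}$. Moreover $\gamma\lambda_m^2\le\varepsilon_m-\varepsilon_{m+1}$. Adding these, $\frac12\bar\beta(\lambda_m-t_1)^2\le\varepsilon_0$. Thus $\ell_{m+1}\le\lambda_m-t_1\le A$, and (9) follows again.

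Now (7), (8) and (9) give (4). Finally, for positive numbers $x_j$ and $r\ge1$,
$$x_{j+1}\le x_j(1-Kx_j^r)\ \text{ for all }j<m\quad\Longrightarrow\quad x_m^{-r}\ge x_0^{-r}+Km,\tag{10}$$
because $(1-u)^{-r}\ge1+u$ on $[0,1)$. With $x_j=\varepsilon_j/\varepsilon_0$, $r=1+2/\rho=1/\theta$ and $K=\alpha\varepsilon_0/(2\bar BA^2)$, this proves (3) when $\varepsilon_m>0$. Otherwise (3) is trivial. ■

## Appendix B. Proof of Theorem 2

Both examples use a profile that rises linearly and then drops quickly.

**Lemma 6** *Let $0<\nu<1$ and $\eta>0$. Let $\Sigma$ be a finite set of bounded, continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$. There are $\delta\in(0,1)$ and a smooth $\zeta\ge0$, supported in $[\delta,1]$ and with $\max\zeta>2$, such that for each $\sigma\in\Sigma$ the function*
$$d(x)=\int_0^1y^\nu\sigma(\zeta(y))\,\zeta'(xy)\,dy$$
*satisfies $d(1)<0$ and*
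$$-(1+\eta)\le\frac{d(x)}{|d(1)|}\le\frac{1+\eta}\nu\quad(0\le x\le1),\qquad\frac{|d(x)|}{|d(1)|}\le1+\eta\quad(x\ge1).\tag{11}$$

**Proof** For small $\delta$ choose a smooth $\zeta_\delta\ge0$, positive exactly on $(\delta,1)$, with $\zeta_\delta'\le1$. Do this so that $\zeta_\delta(t)\to t$ for each $t\in(0,1)$ as $\delta\to0$. Put
$$I(x)=\int_0^xt^\nu\zeta_\delta'(t)\,dt=x^\nu\zeta_\delta(x)-\nu\int_0^xt^{\nu-1}\zeta_\delta(t)\,dt.$$
Since $\zeta_\delta'\le1$ and $0\le\zeta_\delta(t)\le t$,
$$-\frac\nu{\nu+1}\le x^{-\nu-1}I(x)\le\frac1{\nu+1}.$$
Also $I(x)=I(1)$ for $x\ge1$, and $I(1)\to-\nu/(\nu+1)$ as $\delta\to0$.

Take $\zeta=K\zeta_\delta$. As $K\to\infty$, $d(x)/(K\sigma(\infty))$ tends, uniformly in $x$, to
$$\int_\delta^1y^\nu\zeta_\delta'(xy)\,dy=x^{-\nu-1}\big(I(x)-I(\delta x)\big).$$
The term $x^{-\nu-1}I(\delta x)$ vanishes for $x\le1$, and is always at most $\delta$ in modulus. Choose first $\delta$ small and then $K$ large. ■

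Note that $d$ is Lipschitz and vanishes on $[0,\delta]$. The substitution $y=l/L$ gives
$$\int_0^\infty L^{-\nu-2}\sigma(\zeta(l/L))\,\zeta'(l'/L)\,dL=l^{-\nu-1}d(l'/l).\tag{12}$$

**Parameters.** Choose $\beta<\beta_1<B_1<B$. Let $\alpha_1=1$ if $\alpha=1$, and otherwise choose $\alpha_1\in(\alpha,1)$. Let $\rho_1$ and $z$ be the value and the minimizer in (2) for $(\alpha_1,\gamma,\beta_1,B_1)$. Trying $z=1$ shows that $\rho_1\le(\bar\beta_1/\bar B_1)^{1/2}<1$. By continuity we can make these choices so that some $\nu\in(\rho_1,1)$ has $\nu/(\nu+2)<\theta'$.

Put $D=\bar\beta_1/(2z^2)$ and $a=\alpha_1D+\gamma$. Since $\sqrt{\alpha_1}\le z\le1+\sqrt{1-\alpha_1}$, we have $z+\alpha_1/z\le2$. Hence
$$a=\rho_1\sqrt{2\bar B_1D},\qquad a+\frac{\beta_1}2=\frac{\bar\beta_1}{2z}\Big(z+\frac{\alpha_1}z\Big)\le\sqrt{2\bar\beta_1D}.\tag{13}$$
Choose $\eta>0$ with $\eta a<\beta_1/2$ and $(1+\eta)\rho_1<\nu$, and apply Lemma 6 to $\sigma=\tanh$. Fix an integer $n$ with $B_1(1+1/n)<B$.

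For a small $\iota>0$, specified below, let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0]$, $0\le\psi''\le1$, and $\psi''=1$ on $[\iota,\infty)$. Then $\psi(x)\ge x^2/2-\iota x$ for $x\ge0$.

Last, take $N$ large. Below, $o(1)$ refers to $N\to\infty$ and is uniform in all indices. For $j\ge0$ put
$$l_j=(N+j)^{1/(\nu+2)},\qquad\lambda_j=l_{j+1}-l_j=\frac{1+o(1)}{\nu+2}\,l_j^{-\nu-1},$$
and put $l_{-1}=0$.

**The function.** Let $\mathcal H'=\{h_+,h_-,h_0,h_1,\dots\}$ be linearly independent. For a finite sum $f=x_+h_++x_-h_-+\sum x_jh_j$, put $u_{-1}=(x_++x_-)/l_0$ and $u_j=x_j/\lambda_j$. Define
$$Z_L(f)=\sum_{j\ge-1}u_j\big(\zeta(l_{j+1}/L)-\zeta(l_j/L)\big),$$
which vanishes for $L\le l_0$ and for large $L$. Let $w=U+Q+V$, where
$$\begin{aligned}
U(f)&=\frac a{(\nu+2)|d(1)|}\int_0^\infty L^{-\nu-1}\log\cosh Z_L(f)\,dL,\\
Q(f)&=\frac12\sum_{j\ge0}v_j(u_{j-1}-u_j)^2+\frac{B_1}2(x_+-x_-)^2,\\
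V(f)&=(B_1-\beta_1)\sum_{j\ge0}\lambda_j^2\,\psi\Big(\frac1n\sum_{i=1}^nu_{j+i}-u_j\Big).
\end{aligned}$$
The weights $v_j$ are fixed in (15). The intended iterates are
$$f_m=\tfrac12l_0(h_++h_-)+\sum_{0\le j<m}\lambda_jh_j.$$
At $f_m$ we have $u_j=1$ for $j<m$ and $u_j=0$ otherwise. So $Z_L(f_m)=\zeta(l_m/L)$, while $V$ and its first derivatives vanish at $f_m$. By (12),
$$U'(f_m;h_j)=(a+o(1))\,\lambda_m\cdot\frac1{l_{j+1}-l_j}\int_{l_j}^{l_{j+1}}\frac{d(x/l_m)}{|d(1)|}\,dx.\tag{14}$$
The same formula with $j=-1$ holds for $h_\pm$. If $j\ge0$ and $|j-m|\le n$, the right side is $-(a+o(1))\lambda_m$. Set
$$v_0=\tfrac12\beta_1\lambda_0^2,\qquad v_{m+1}=-\lambda_mU'(f_{m+1};h_m)-(a-\tfrac12\beta_1)\lambda_m^2.\tag{15}$$
Then $v_j=(\beta_1/2+o(1))\lambda_j^2>0$. Thus $w$ is convex, smooth and nonnegative, and $w(0)=0$.

We check the second derivatives at an arbitrary point. For $h\in\mathcal H$ we have $|Z_L(h)|\le\max|\zeta'|/L$, so $U''=O(l_0^{-\nu-2})=o(1)$. Along $h_\pm$, $Q''=B_1+o(1)$ and $V''=0$. Along $h_j$,
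$$Q''=\frac{v_j+v_{j+1}}{\lambda_j^2}=\beta_1+o(1),\qquad0\le V''\le(B_1-\beta_1)\Big(1+\frac1n+o(1)\Big).$$
This proves (i).

**The iterates.** Call $w(f_m)-w(f_m+th)-\gamma t^2$ the gain of the move $th$. For $h\in\mathcal H'$ and $s=w'(f_m;h)$, convexity of $U$ bounds the gain by
$$-st-\tfrac12\big(Q''(f_m;h)+2\gamma\big)t^2-V(f_m+th).\tag{16}$$
The contribution of $Q$ to $s$ is $-(\beta_1/2+o(1))\lambda_m$ for $h_m$ and $(\beta_1/2+o(1))\lambda_m$ for $h_{m-1}$. It is $o(\lambda_m)$ for $h_\pm$, and zero in all other directions.

We claim that for some $D'<D$, and all large $N$, every move in a direction $h\in\mathcal H'\setminus\{h_m\}$ gains at most $D'\lambda_m^2$. There are two cases.

(a) *Either $s\le0$, or $h=h_j$ with $j\ge m-n$.* By (11) and (14),
$$|s|\le\big(\max\{(1+\eta)a,\ |a-\beta_1/2|\}+o(1)\big)\lambda_m.$$
The maximum is strictly less than $a+\beta_1/2$. By (16) the gain is at most $s^2/(2\bar\beta_1-o(1))$, and (13) gives the claim.

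(b) *$s>0$, and $h=h_\pm$ or $h=h_j$ with $j<m-n$.* Now $s\le((1+\eta)a/\nu+o(1))\lambda_m$, and $(1+\eta)a/\nu<\sqrt{2\bar B_1D}$ by (13). For $h_\pm$ the claim follows from (16). For $h_j$, the fact that $s\ne0$ forces $l_{j+1}>\delta l_m$, so $\lambda_j\le2\delta^{-2}\lambda_m$. Only $t<0$ can give a positive gain, and then
$$V(f_m+th_j)\ge(B_1-\beta_1)\lambda_j^2\psi(|t|/\lambda_j)\ge(B_1-\beta_1)\big(t^2/2-\iota\lambda_j|t|\big).$$
The gain is therefore at most $(s+2B_1\iota\delta^{-2}\lambda_m)^2/(2\bar B_1-o(1))$. A sufficiently small $\iota$, independent of $N$, gives the claim.

In the direction $h_m$ we have $|s|=(a+\beta_1/2+o(1))\lambda_m$. By (13) and (16), no move there gains more than $(D+o(1))\lambda_m^2$.

It remains to evaluate the intended move. By convexity and (14), $U(f_m)-U(f_{m+1})=(a+o(1))\lambda_m^2$. Also $Q(f_m)-Q(f_{m+1})=(v_m-v_{m+1})/2=o(\lambda_m^2)$. So the move $\lambda_mh_m$ gains $(\alpha_1D+o(1))\lambda_m^2$. If $\alpha<1$, then $\alpha_1>\alpha$ and (1) holds.

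If $\alpha=1$, then $z=1$ and $a=\beta_1/2+2\gamma$. Now (15) gives exactly $w'(f_{m+1};h_m)+2\gamma\lambda_m=0$. Hence $\lambda_m$ is the unique best step along $h_m$, and by the claim every other direction is strictly worse.

Finally, $w(f_m)\ge U(f_m)=c\,l_m^{-\nu}=c(N+m)^{-\nu/(\nu+2)}$ with $c>0$. This proves (ii). ■

## Appendix C. Proof of Theorem 5

Fix $\nu\in(1/2,1)$ with $\nu/(\nu+2)<\theta'$. We shall specify $X$ and $F_\infty$, and put $E(Y\mid X)=\tanh F_\infty$. For a classifier $h$,
$$w'(F;h)=E(\tanh F-\tanh F_\infty)h,\qquad w''(F;h)=E\operatorname{sech}^2F.\tag{17}$$
We first construct an ideal path $\Phi(l)$, $l\ge0$, of functions of $X$. We then construct classifiers that make the iterates follow it.

### C.1 The Ideal Path

Apply Lemma 6, with $(1+\eta)/\nu<2$, to the two functions $\sigma_\pm(z)=|\tanh(1\pm z)-\tanh1|$. Call the resulting functions $d_\pm$, and let $L_0=\max\{8,4\max|\zeta'|\}$. Let $X$ have the following independent components.

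- A type $J$, equal to $0,1,2$ with probabilities $1-\pi$, $\pi(1-\chi)$, $\pi\chi$. Here $\pi$ and $\chi$ are small parameters.
- A scale $L$, with density $\nu L_0^\nu L^{-\nu-1}$ on $[L_0,\infty)$.
- A sign $S$. The probabilities $q_\pm=P(S=\pm1)$ are chosen to make the two numbers $q_\pm\int_0^1y^{\nu-1}\sigma_\pm(\zeta(y))\,dy$ equal.
- Variables $U_0,U_1,\dots$, uniform on $[-1,1]$.

Let $\phi_1,\phi_2$ be smooth, nondecreasing and zero at $0$. We require $\phi_1'\le1/2$, with $\phi_1'=1/2$ on $[0,2L_0]$ and $\phi_1'=0$ beyond $2L_0+\iota$, where $0<\iota<1$. We require $\phi_2'\le1/4$, with $\phi_2=1$ beyond $L_0$. With $z_0>0$ specified later, define

| Type | $F_\infty$ | $\Phi(l)$ |
|---|---|---|
| $J=0$ | $-z_0$ | $-z_0$ |
| $J=1$ | $\phi_1(\infty)$ | $\phi_1(l)$ |
| $J=2$ | $1$ | $\phi_2(l)+S\zeta(l/L)$ |

Then $|\Phi'|\le1/2$ and $\Phi''$ is bounded. Put
$$R(l)=\tanh\Phi(l)-\tanh F_\infty,\qquad D(l,l')=E\,R(l)\Phi'(l'),\qquad\mu(l)=-2D(l,l).$$
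Let $D_i$ be the same expectation conditioned on $J=i$, so that $D=\pi(1-\chi)D_1+\pi\chi D_2$.

For $l\ge L_0$, the choice of $q_\pm$ gives $E(R(l)\mid J=2)=0$. Hence, by (12),
$$D_2(l,l')=\nu L_0^\nu\,l^{-\nu-1}\big(q_+d_+(l'/l)+q_-d_-(l'/l)\big).\tag{18}$$
So in this range $D_2(l,l)<0$ and $|D_2(l,l')|\le\frac{1+\eta}\nu|D_2(l,l)|$. For all $l$ we have $|D_2|\le1$.

For $l\le2L_0$ we have $|D_1(l,l')|\le-D_1(l,l)$. For $l\le L_0$ the right side is at least $\frac12(\tanh L_0-\tanh(L_0/2))$. For $l\ge2L_0$ we have $|D_1|\le\iota$, and $D_1=0$ once $l\ge2L_0+\iota$.

Choose $\chi$ so small that $|D(l,l')|\le-\frac32D(l,l)$ for $l\le L_0$. Then choose $\iota$ small enough to handle $2L_0\le l\le2L_0+1$. We obtain $\vartheta<1$ such that, for all $l,l'\ge0$,
$$|D(l,l')|\le\vartheta\mu(l),\qquad|D(l,l')+\tfrac12\mu(l)|\le C_0|l-l'|\,\mu(l),\tag{19}$$
$$\mu(l)\asymp\pi(1+l)^{-\nu-1},\qquad|\mu'(l)|\le C\mu(l).\tag{20}$$
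The Lipschitz bounds follow from smoothness for $l\le3L_0$ and from (18) for larger $l$. We also have
$$ER(l)=0\ \text{ and }\ \{R(l)\ne0\}\subset\{J=2,\ L\ge l\}\qquad(l\ge3L_0).\tag{21}$$
Since $\nu\ge1/2$, it follows that for all $l$,
$$P(R(l)\ne0)\le C\pi(1+l)^{-\nu}\le C'\mu(l)^{1/3}.\tag{22}$$

None of these constants depends on $\pi$. In C.2 and C.3, $O(\cdot)$ and $o(1)$ refer to $\pi\to0$ and are uniform in all indices.

### C.2 The Classifiers

Start from $F_0=0$ and $l_0=0$. Given $F_m$ and the number $l_m$, put $\mu_m=\mu(l_m)$, $\tau_m=\mu_m^{1/10}$, $\Phi_m'=\Phi'(l_m)$, and
$$T_m=\frac{\tau_m}{\mu_m}\big(F_m-\Phi(l_m)\big),\qquad h_m=\operatorname{sgn}(\Phi_m'-T_m-U_m).$$
Let $\lambda_m$ be the unique minimizer of $w(F_m+\lambda h_m)$. Put $F_{m+1}=F_m+\lambda_mh_m$ and $l_{m+1}=l_m+\lambda_m$. Take $z_0=\mu_0/\sqrt{2\tau_0}$. Then $T_0=\sqrt{\tau_0/2}$ on $\{J=0\}$, and $T_0=0$ elsewhere.

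Let $\mathcal A_m$ be generated by $J,L,S,U_0,\dots,U_{m-1}$, and write
$$r_m=\frac{\lambda_m}{\mu_m},\qquad t_m=r_m\tau_m,\qquad\Pi_{ij}=\prod_{k=i}^{j-1}(1-t_k),\qquad v_m=\frac{E(T_m^2\mid J=0)}{\tau_m}.$$
We shall prove by induction that $r_m=1+o(1)$ and $v_m=\frac12+o(1)$. Suppose that $\frac12\le r_j\le2$ for all $j<n$. The estimates below then hold for indices up to $n$, with constants independent of $n$.

**The tracking error.** By (20), $\mu_{j+1}/\mu_j=1+O(\mu_j)$. So if $|T_j|\le2$,
$$T_{j+1}=T_j+t_j(h_j-\Phi_j')+O(\mu_j).\tag{23}$$
If $|T_j|>3/2$, then $h_j=-\operatorname{sgn}T_j$, and (23) shows that $|T_{j+1}|\le|T_j|$. Otherwise $|T_{j+1}|\le3/2+O(\tau_j)$. Thus $|T_j|\le2$ throughout.

The conditional mean $E(h_j-\Phi_j'\mid\mathcal A_j)$ is $-T_j$ truncated to an interval containing $[-\frac12,\frac12]$. It has the sign of $-T_j$ and modulus at least $|T_j|/4$. Put $V_j=T_j/\sqrt{\tau_j}$. Taylor's formula and (23) give
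$$\begin{aligned}E(\cosh V_{j+1}\mid\mathcal A_j)&\le\cosh V_j-\tfrac18\tau_jV_j\sinh V_j+C\tau_j\cosh V_j\\&\le(1-\tau_j)\cosh V_j+C'\tau_j.\end{aligned}$$
Hence $E(\cosh V_j\mid\mathcal A_0)=O(1)$. It follows that
$$E(T_j^2\mid\mathcal A_0)=O(\tau_j),\qquad P(|T_j|>\tfrac12\mid\mathcal A_0)=O\big(e^{-1/(2\sqrt{\tau_j})}\big)=O(\mu_j).\tag{24}$$

Write $O_1(x)$ for a variable whose absolute value has conditional mean $O(x)$ given $\mathcal A_0$. Then
$$E(h_j\mid\mathcal A_j)=\Phi_j'-T_j+O_1(\mu_j),\qquad E(T_j\mid\mathcal A_i)=\Pi_{ij}T_i+O_1(\mu_j/\tau_j)\quad(i\le j).\tag{25}$$
The first relation follows from (24). By it and (23), the errors $a_j$ in the second satisfy $a_i=0$ and $a_{j+1}\le(1-\tau_j/2)a_j+C\mu_j$. Induction gives $a_j\le4C\mu_j/\tau_j$. In particular $E(T_j\mid\mathcal A_0)=O(\mu_j/\tau_j)$ on $\{J\ne0\}$.

Since $(1-t_k)\tau_k/\tau_{k+1}\le e^{-t_k/2}$, we also have
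$$\Pi_{ij}\frac{\tau_i}{\tau_j}\le\exp\Big(-\frac12\sum_{k=i}^{j-1}t_k\Big),\qquad\text{where }t_k=\lambda_k\mu_k^{-9/10}.\tag{26}$$

**The slopes.** Let $G_{mj}=w'(F_m;h_j)$ and $s_m=\operatorname{sech}^2\Phi(l_m)$. By Taylor's formula,
$$\tanh F_m-\tanh F_\infty=R(l_m)+\frac{\mu_m}{\tau_m}s_mT_m+O(\mu_m^2/\tau_m^2).\tag{27}$$
For the first term we claim that
$$E\,R(l_m)h_j=D(l_m,l_j)+O(\mu_m\tau_m^2).\tag{28}$$
If $l_m\le3L_0$ or $l_j\ge\delta l_m$, then $\mu_j=O(\mu_m)$. By (25), $E(h_j\mid\mathcal A_0)=\Phi_j'+O(\mu_m/\tau_m)$ on $\{J\ne0\}$, and (22) gives (28).

Otherwise use (21). On $\{J=2,\ L\ge l_m\}$ the path equals $\phi_2$ throughout $[0,\delta l_m]$. So on this event $\Phi_j'$ is constant and $h_j$ is a fixed function of $U_0,\dots,U_j$. Since $ER(l_m)=0$, both $ER(l_m)h_j$ and $D(l_m,l_j)$ vanish. This proves (28).

Put $A_m=E(s_mT_m^2)/\tau_m$. By (24), $A_m=v_m+o(1)=O(1)$. For $j\ge m$ we have $\mu_j=O(\mu_m)$. Since $\Phi'=0$ on $\{J=0\}$, (25) gives $E(s_mT_mh_j)=-\Pi_{mj}\tau_mA_m+O(\mu_m/\tau_m)$. Therefore
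$$G_{mj}=D(l_m,l_j)-\mu_mA_m\Pi_{mj}+O(\mu_m\tau_m^2)\qquad(j\ge m).\tag{29}$$

**The step lengths.** By (17), $w''(F_m+\lambda h;h)=b_m+O(|\lambda|)$ for every classifier $h$, where $b_m=E\operatorname{sech}^2F_m=1+o(1)$. So if $G=w'(F_m;h)=O(\mu_m)$, the best step along $h$ and the resulting decrease of $w$ are
$$-\frac G{b_m}+O(\mu_m^2)\qquad\text{and}\qquad\frac{G^2}{2b_m}+O(\mu_m^3).\tag{30}$$
With (29) for $j=m=n$, this gives $r_n=\frac12+v_n+o(1)$. If $|v_n-\frac12|\le\frac14$, then $\frac12\le r_n\le2$, and (23) holds for $j=n$ as well. Square it on $\{J=0\}$ and use (25):
$$\tau_{n+1}v_{n+1}=(1-2t_n)\tau_nv_n+t_n^2+O(\mu_n).$$
Thus
$$v_{n+1}=v_n+t_n(r_n-2v_n)+O(\mu_n/\tau_n)=(1-t_n)v_n+t_n\big(\tfrac12+o(1)\big).$$
Since $v_0=\frac12$, the deviation $|v_n-\frac12|$ never exceeds the uniform bound on this last $o(1)$. The induction is complete. For all $m$,
$$r_m=1+o(1),\qquad A_m=\tfrac12+o(1),\qquad G_{mm}=-(1+o(1))\mu_m.\tag{31}$$

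### C.3 The Algorithm Selects $h_m$

We still need the slopes for $j<m$. By (23), (24) and (25), $E(T_{j+1}h_j\mid\mathcal A_0)$ is $O(\tau_j)$ everywhere. On $\{J=0\}$ it equals $\tau_j(r_j-v_j+o(1))=\tau_j(\frac12+o(1))$. Condition on $\mathcal A_{j+1}$ and use (25), (27) and (28) to get
$$G_{mj}=D(l_m,l_j)+\big(\tfrac12+o(1)\big)\mu_m\,\Pi_{j+1,m}\frac{\tau_{j+1}}{\tau_m}+O(\mu_m\tau_m^2)\qquad(j<m).\tag{32}$$

We claim that for some $c>0$,
$$|G_{mj}|\le|G_{mm}|-c\tau_m\mu_m\qquad(j\ne m).\tag{33}$$
Let $x=|l_j-l_m|$ and $x_0=1/(4C_0)$. There are three cases.

(a) *$x>x_0$.* By (26), and because $\sup\mu\to0$, the middle terms of (29) and (32) are $o(\mu_m)$. So $|G_{mj}|\le(\vartheta+o(1))\mu_m$ by (19).

(b) *$x\le x_0$ and $j<m$.* By (19), the first term of (32) lies in $[-\frac34\mu_m,-\frac14\mu_m]$. By (26), the second lies in $[0,(\frac12+o(1))\mu_m]$. So $|G_{mj}|\le(\frac34+o(1))\mu_m$.

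(c) *$x\le x_0$ and $j>m$.* Now $x\ge\lambda_m$, and $\Pi_{mj}\le\exp(-c_1x\tau_m/\mu_m)$ for a constant $c_1>0$. By (19) and (29),
$$\frac{|G_{mm}|-|G_{mj}|}{\mu_m}\ge\Big[A_m\big(1-e^{-c_1x\tau_m/\mu_m}\big)-C_0x\Big]-O(\tau_m^2).$$
The bracket is concave in $x$. At $x=\lambda_m$ it is at least $c_2\tau_m$ for a constant $c_2>0$, and at $x=x_0$ it is $\frac14+o(1)$. It is therefore at least $c_2\tau_m$ in between.

In view of (31), this proves (33). Since $\mu_m=o(\tau_m)$, (30) and (33) show that line search from $F_m$ gains strictly more along $h_m$ than along any other $h_j$.

### C.4 End of the Proof

Fix a sufficiently small $\pi$. Constants may now depend on it. By (20) and (31), $l_{m+1}-l_m\asymp(1+l_m)^{-\nu-1}$, so $l_m\asymp m^{1/(\nu+2)}$.

We add finitely many classifiers to bring $F_\infty$ into the span. Let $M$ be even. For $i=0,1,2$, enlarge $X$ by a vector $(g_{i1},\dots,g_{iM})$ which, given all other components, is uniform among the sign vectors with sum $2\cdot1(J=i)$. Let $\mathcal H$ consist of the $\pm h_j$ and the $\pm g_{ik}$. Each indicator $1(J=i)$ belongs to $\mathcal F_\infty$, and so does $F_\infty$. Moreover
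$$w'(F_m;g_{ik})=\frac2M\,E(\tanh F_m-\tanh F_\infty)1(J=i).$$
Insert (27). The first term contributes nothing once $l_m\ge3L_0$, by (21). The other two contribute $O(\mu_m)$, by (25) and the bound $\Pi_{0m}\le\tau_m/\tau_0$ from (26). The expectation is therefore at most $C\mu_m$ in modulus for all $m$, with $C$ independent of $M$.

For large $M$ the new classifiers thus have slopes at most $\mu_m/2$, and by (30) and (31) they are never selected. Hence $F_0,F_1,\dots$ is the unique boosting sequence.

Finally let $l_m\ge L_0$. The event $\{J=2,\ S=-1,\ \zeta(l_m/L)\ge2\}$ has probability $c\,l_m^{-\nu}$ with $c>0$. On it $F_\infty=1$, whereas $F_m\le-1+2\mu_m/\tau_m<0$. Therefore
$$\mathcal R(F_m)\ge c\,l_m^{-\nu}\tanh1\ge c'm^{-\nu/(\nu+2)}.$$
The bound on $w(F_m)-w(F_\infty)$ follows from (6). ■
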